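\documentclass[a4paper,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{lemma}{\indent Lemma}[section]
\newtheorem{definition}{\indent Definition}[section]
\newtheorem{remark}{\indent Remark}[section]
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Dd}{\mathcal{D}}

\begin{document}

\title{The Exact Minimum Time Headway of the Three-Gain CACC Law under Noisy V2V Communication, on Average and for Every Noise Realization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how small the time headway of a predecessor-following platoon can be when the communicated acceleration has a relative error of at most $1/\rho$, with $\rho>1$. The vehicles have a first-order actuation lag in $(0,\tau_0]$ and use the standard constant time headway law with three positive gains common to all vehicles. Ma, Pagilla and Darbha showed that the noise-averaged platoon can be made robustly string stable if the headway exceeds $\tau_0(1+1/\sqrt{\rho})^2/(1+1/\rho)$. We prove that this is possible if and only if the headway exceeds $\tau_0(1+1/\rho)$, and we describe all the gains that work. We then remove the averaging. The same condition is necessary and sufficient for the existence of stabilizing gains that bound the peak spacing errors independently of the platoon length, for every noise realization, every assignment of lags to the vehicles, and every leader motion of bounded speed and acceleration, starting from equilibrium. For any given $\nu<1/4$, explicit gains make the peak error of the $i$-th vehicle decay at least as fast as $i^{-\nu}$. The position gain in these designs grows without bound as the headway approaches its infimum.
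\end{abstract}

\section{Introduction}
\IEEEPARstart{V}{ehicle} platoons raise road capacity only if the vehicles can follow closely without amplifying disturbances. Under a Constant Time Headway Policy (CTHP), the desired gap grows linearly with speed, and the actuation lag limits how small the slope, or time headway, can be. Cooperative Adaptive Cruise Control (CACC) relaxes this limit by feeding forward the acceleration of the predecessor, received by Vehicle-to-Vehicle (V2V) communication. For an ideal link, a lag of at most $\tau_0$ and a feedforward gain $k_a\in(0,1)$, Darbha, Konduri and Pagilla~\cite{DKP} identified the minimum headway as $2\tau_0/(1+k_a)$.

Several imperfections have since been added to this model, including packet loss with a known reception rate~\cite{VYRD,VRD}, communication delay~\cite{MPDdelay} and actuation delay~\cite{MPDact}. Stochastic notions of string stability have been developed for lossy links~\cite{Acciani} and additive noise channels~\cite{Vargas}, and robust string stability under parameter uncertainty is treated in~\cite{Hajdu}. Peak spacing errors that are bounded independently of the platoon length were obtained in~\cite{VYRD} for identical time-invariant vehicles and a square-integrable leader acceleration.

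The closest work is that of Ma, Pagilla and Darbha~\cite{MPD}. There the received acceleration is the true one times a random factor in $[1-1/\rho,1+1/\rho]$, where $\rho$ is the Signal-to-Noise Ratio (SNR). The factor is replaced by its unknown mean, and suitable gains are shown to exist whenever the headway exceeds $\tau_0(1+1/\sqrt\rho)^2/(1+1/\rho)$. To our knowledge, this is the best bound available for that problem. It leaves two questions open. The first is whether the bound is tight. The second is whether anything can be guaranteed for an actual run of the platoon, since a bound on the expected spacing error does not control the error itself.

This paper answers both questions for the vehicle model and control law of~\cite{MPD}. For the averaged platoon we find the exact minimum headway for every choice of gains. Its infimum is $\tau_0(1+1/\rho)$, so the cost of noise is $\tau_0/\rho$ in place of $2\tau_0\sqrt\rho/(\rho+1)$. We then show that no additional headway is needed when the noise is an arbitrary function of time within its bounds and the vehicles have different lags. For a platoon that starts in equilibrium, we give explicit gains under which a weighted energy decreases from each vehicle to the next whenever the leader's perturbation has finite energy. We also give gains under which the peak spacing errors decay along the string, even if the leader maneuvers forever with bounded speed and acceleration. At or below $\tau_0(1+1/\rho)$, every choice of gains either fails to stabilize a vehicle or allows exponential growth along the string.

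Some of the tools are classical. Our frequency condition is a robust performance condition for disc uncertainty~\cite{DFT}. The peak estimate borrows exponential weights from Davies' heat kernel method~\cite{Davies}, and an expansion at zero frequency from the maximum-norm theory of difference schemes~\cite{Thomee}. The noise couples all frequencies and the transfer function has unit gain at zero frequency, so these tools are combined with a Lyapunov argument in the vehicle index (Lemma~\ref{lem:string}).

Section~\ref{sec:prelim} gives the model and the definitions. Section~\ref{sec:main} states and proves the results, Section~\ref{sec:num} evaluates them on the example of~\cite{MPD}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
A leader, with index $0$, is followed by $N$ vehicles with dynamics
\begin{align}\label{eq:veh}
\dot x_i=v_i,\qquad \dot v_i=a_i,\qquad \tau_i\dot a_i+a_i=u_i .
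\end{align}
The lags $\tau_i\in(0,\tau_0]$ are unknown constants.

\begin{definition}
For a standstill distance $d$ and a time headway $h_w>0$, the spacing error of the $i$-th vehicle is
$\delta_i=x_i-x_{i-1}+d+h_wv_i$.
\end{definition}

The platoon starts in equilibrium: for $t<0$, all vehicles travel at a speed $\bar v$ with zero spacing errors. We write $\tilde v_i=v_i-\bar v$. The leader's speed is locally absolutely continuous, with derivative $a_0$. The Laplace transforms of $\tilde v_i$, $a_i$ and $\delta_i$ are $\hat v_i$, $\hat a_i$ and $\hat\delta_i$, and $(x)_+=\max\{x,0\}$.

We use the control law of~\cite{MPD},
\begin{align}\label{eq:law}
u_i=k_aw_i(t)a_{i-1}-k_v(v_i-v_{i-1})-k_p\delta_i ,
\end{align}
where $w_i$ is the noise factor of the $i$-th link. Throughout, the gains $k_a,k_v,k_p$ are positive constants common to all vehicles.

\begin{definition}
Let $\rho>1$. The noise is \emph{admissible} if each $w_i$ is measurable and $|w_i(t)-1|\le1/\rho$ for all $t$.
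\end{definition}

\section{Main Results}\label{sec:main}
\subsection{Model of Noise}
Put $n_i=(w_i-1)a_{i-1}$, so that
\begin{align}\label{eq:snr}
|n_i(t)|\le |a_{i-1}(t)|/\rho ,
\end{align}
and define
\begin{align}
\epsilon=k_a/\rho,\qquad k_\pm=k_a\pm\epsilon,\qquad \mathcal I=[k_-,k_+].
\end{align}
We consider two models. In the \emph{averaged model} of~\cite{MPD}, the vehicles have a common lag $\tau$, and $k_aw_i(t)$ is replaced by its mean $k$, which is known only to lie in $\mathcal I$. In the \emph{pathwise model}, the lags may differ and the noise is any admissible one.

The pathwise model contains the sample paths of the $n$-bit channel of~\cite{MPD}, whatever their correlation in time or between links. It also contains signal-dependent errors that satisfy~\eqref{eq:snr}, such as those of a logarithmic quantizer~\cite{FuXie}. The averaged model is the special case of equal lags and a common constant noise factor.

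\subsection{Error Propagation Equations}
Let $\gamma=k_v+h_wk_p$ and
\begin{align*}
\Dd(s;\tau)&=\tau s^3+s^2+\gamma s+k_p,\\
\Nn_k(s)&=ks^2+k_vs+k_p,\qquad \Nn=\Nn_{k_a}.
\end{align*}
The polynomial $\Dd$ is Hurwitz if and only if $\gamma>\tau k_p$. In particular, it is Hurwitz for all $\tau\in(0,\tau_0]$ when $h_w>\tau_0$. Transforming~\eqref{eq:veh} and~\eqref{eq:law} gives
\begin{align}
\Dd(s;\tau_i)\hat v_i&=\Nn\hat v_{i-1}+k_as\,\hat n_i,\label{eq:v}\\
\Dd(s;\tau_i)\hat a_i&=\Nn\hat a_{i-1}+k_as^2\hat n_i.\label{eq:a}
\end{align}
Since $s^2\hat\delta_i=(1+h_ws)\hat a_i-\hat a_{i-1}$, we also have
\begin{align}\label{eq:delta}
\Dd(s;\tau_i)\hat\delta_i={}&\big[(h_wk_a-\tau_i)s+k_a+h_wk_v-1\big]\hat a_{i-1}\nonumber\\
&+k_a(1+h_ws)\hat n_i .
\end{align}
In the averaged model, $\hat\delta_i=H_k\hat\delta_{i-1}$ for $i\ge2$, where $H_k(s;\tau)=\Nn_k(s)/\Dd(s;\tau)$.

\begin{definition}[\cite{DKP,MPD}]
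The averaged platoon is \emph{robustly string stable} if $\Dd(\cdot;\tau)$ is Hurwitz and $\sup_\omega|H_k(j\omega;\tau)|\le1$ for all $\tau\in(0,\tau_0]$ and $k\in\mathcal I$.
\end{definition}

\begin{definition}\label{def:path}
The platoon is \emph{pathwise string stable} if $\Dd(\cdot;\tau)$ is Hurwitz for all $\tau\in(0,\tau_0]$ and there is a constant $C$ such that
\[
\|\delta_i\|_\infty\le C\big(\|\tilde v_0\|_\infty+\|a_0\|_\infty\big)
\]
for all $N$, all $i\le N$, all lags $\tau_1,\dots,\tau_N\in(0,\tau_0]$, all admissible noises and all leader motions.
\end{definition}

Definition~\ref{def:path} asks for a bound that is uniform along the string, in the spirit of $L_\infty$ string stability~\cite{Ploeg}. It does not ask that $\|\delta_i\|_\infty\le\|\delta_{i-1}\|_\infty$. The result to be improved is the following.

\begin{theorem}[{\cite[Theorem 3.2]{MPD}}]\label{thm:old}
If $k_+<1$ and
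\begin{align}\label{eq:old}
h_w>h_{w,lb}(k_a):=2\tau_0\frac{1-k_-}{1-k_+^2},
\end{align}
then some $k_v,k_p$ make the averaged platoon robustly string stable. The minimum of $h_{w,lb}$ over $k_a$ is $h^*_{w,lb}=\tau_0(1+1/\sqrt\rho)^2/(1+1/\rho)$.
\end{theorem}

\subsection{Stability Analysis of the Averaged Platoon}
For $0<k<1$, define
\begin{align}
c_k&=\frac{1-k^2}{2\tau_0},\qquad R_k=\sqrt{k_v^2+2k_p(1-k)},\nonumber\\
h_k&=\frac{2\tau_0}{1+k}+\frac{(k_v-c_k)^2-(c_k-R_k)_+^2}{2c_kk_p}.\label{eq:hk}
\end{align}

\begin{theorem}\label{thm:avg}
The averaged platoon has the following properties.
\begin{enumerate}[(a)]
\item It is robustly string stable if and only if $k_+<1$ and $h_w\ge\max\{h_{k_-},h_{k_+}\}$.
\item For a given $k_a$, some $k_v,k_p$ make it robustly string stable if and only if $k_+<1$ and
\begin{align}\label{eq:hmin}
h_w\ge h_{\min}(k_a):=\frac{2\tau_0}{1+(1-1/\rho)k_a}.
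\end{align}
The gains
\begin{align}\label{eq:ray}
k_v=c_{k_-},\qquad k_p\ge\frac{k_a^3(1+k_-)}{\rho\,\tau_0^2(1-k_+)}
\end{align}
work for every such $h_w$. They are the only gains that work when $h_w=h_{\min}(k_a)$.
\item Some $k_a,k_v,k_p$ make it robustly string stable if and only if
\begin{align}\label{eq:star}
h_w>h^*:=\tau_0\left(1+\frac1\rho\right).
\end{align}
\end{enumerate}
\end{theorem}

\begin{remark}
The improvement over Theorem~\ref{thm:old} is strict for every $\rho>1$ and every $k_a$ with $k_+<1$, because
\[
\frac{h_{w,lb}(k_a)}{h_{\min}(k_a)}=\frac{1-k_-^2}{1-k_+^2},\qquad
\frac{h^*_{w,lb}}{h^*}=\left(\frac{1+1/\sqrt\rho}{1+1/\rho}\right)^2 .
\]
The necessity of~\eqref{eq:hmin} already follows from~\cite[Theorem~1]{DKP}, and the expression appears as an intermediate requirement in~\cite[Eq.~(24)]{MPD}. What is new in (b) is that one pair of gains attains it on the whole interval $\mathcal I$.
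\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:avg}]
For $y=\omega^2>0$, we have
\begin{align}\label{eq:Q}
Q_k&:=\frac{|\Dd(j\omega;\tau)|^2-|\Nn_k(j\omega)|^2}{y}\nonumber\\
&\phantom{:}=(\gamma-\tau y)^2+(1-k^2)y-k_v^2-2k_p(1-k).
\end{align}
If $k\ge1$ and $\Dd$ is Hurwitz, then at $y=\gamma/\tau>k_p$,
\[
Q_k=(1-k)\big[(1+k)y-2k_p\big]-k_v^2<0 .
\]
Hence $k_+<1$ is necessary, and we assume it from now on.

Fix $k\in\mathcal I$ and put $\xi=\tau y$. Then
\[
Q_k\ge(\gamma-\xi)^2+2c_k\xi-R_k^2,
\]
with equality when $\tau=\tau_0$. The infimum of the right side over $\xi>0$ is $\phi(\gamma)-R_k^2$, where $\phi(\gamma)=\gamma^2$ for $\gamma\le c_k$ and $\phi(\gamma)=2c_k\gamma-c_k^2$ for $\gamma\ge c_k$. The function $\phi$ is increasing. Therefore $Q_k\ge0$ for all $y$ and $\tau$ if and only if
\[
\gamma\ge\phi^{-1}(R_k^2)=\frac{R_k^2+c_k^2-(c_k-R_k)_+^2}{2c_k}.
\]
Subtracting $k_v$ and dividing by $k_p$ turns this into $h_w\ge h_k$. Since $R_k>k_v$, formula~\eqref{eq:hk} shows that
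\begin{align}\label{eq:hklow}
h_k\ge\frac{2\tau_0}{1+k},\quad\text{with equality if and only if }k_v=c_k .
\end{align}
In particular, $h_w\ge h_k$ implies $h_w>\tau_0$, so $\Dd$ is Hurwitz. Finally, $|\Nn_k(j\omega)|$ is convex in $k$, so it is enough to test $k=k_\pm$. This proves (a).

The necessity of~\eqref{eq:hmin} is~\eqref{eq:hklow} with $k=k_-$, and $h_w=h_{\min}(k_a)$ forces $k_v=c_{k_-}$. For this $k_v$ we have $h_{k_-}=h_{\min}(k_a)$ and $R_{k_+}>k_v>c_{k_+}$. Hence $h_{k_+}\le h_{\min}(k_a)$ if and only if
\[
\frac{(c_{k_-}-c_{k_+})^2}{2c_{k_+}k_p}\le\frac{2\tau_0(k_+-k_-)}{(1+k_-)(1+k_+)} .
\]
Since $c_{k_-}-c_{k_+}=2k_a^2/(\rho\tau_0)$ and $k_+-k_-=2k_a/\rho$, this is the bound on $k_p$ in~\eqref{eq:ray}. This proves (b).

The function $h_{\min}$ is strictly decreasing on $(0,\rho/(\rho+1))$, which is the range where $k_+<1$. Its limit at the right endpoint is $\tau_0(1+1/\rho)$. This proves (c).
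\end{IEEEproof}

\begin{remark}
In~\cite{MPD}, all coefficients of the quadratic~\eqref{eq:Q} in $y$ are required to be nonnegative. The gains~\eqref{eq:ray} make the linear coefficient negative at $\tau=\tau_0$. The bound~\eqref{eq:old} is recovered from (a) by taking $k_v=c_{k_+}$ and letting $k_p\to0$, since $h_k=2(1-k)/(R_k+k_v)$ whenever $R_k\le c_k$.
\end{remark}

\subsection{Stability Analysis for Every Noise Realization}
Suppose that $k_+<1$ and $h_w>h_{\min}(k_a)$. Then the numbers
\[
\Delta_k=c_k-\frac{1-k}{h_w},\qquad k=k_\pm,
\]
are positive. For any $k_v>0$, we select the position gain so that
\begin{align}\label{eq:G}
k_p>\max_{k=k_\pm}\frac{1}{h_w\Delta_k}\left[\Big(k_v-c_k+\frac{\Delta_k}{2}\Big)^2+\frac{\epsilon^2k_v^2}{\tau_0\Delta_k}\right].
\end{align}
We measure the motion of the $i$-th vehicle by the energy
\begin{align}
E_i=\frac1{2\pi}\int_{\mathbb R}\big(|\Nn(j\omega)|+\epsilon\omega^2\big)|\hat v_i(j\omega)|^2\,d\omega .
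\end{align}
The polynomial $\Nn$ has no imaginary zeros, so the weight lies between two positive multiples of $1+\omega^2$. Thus $E_i$ is equivalent to $\|\tilde v_i\|_2^2+\|a_i\|_2^2$.

Below, all constants depend only on $\tau_0$, $\rho$, $h_w$, the gains and $\nu$. They do not depend on $N$, $i$, the lags, the noise or the leader motion. The value of $C$ may change from line to line.

\begin{theorem}\label{thm:path}
Consider the platoon~\eqref{eq:veh}, \eqref{eq:law}, starting in equilibrium, with arbitrary lags $\tau_i\in(0,\tau_0]$ and arbitrary admissible noise.
\begin{enumerate}[(a)]
\item Let $k_+<1$ and $h_w>h_{\min}(k_a)$, and let~\eqref{eq:G} hold. There are $\eta,C>0$ such that, whenever $\tilde v_0,a_0\in L_2$,
\begin{align}
E_i+2\eta\|a_i\|_2^2&\le E_{i-1},\qquad 1\le i\le N,\label{eq:energy}\\
\sum_{i=1}^N\big(\|\delta_i\|_2^2+\|\delta_i\|_\infty^2\big)&\le C\big(\|\tilde v_0\|_2^2+\|a_0\|_2^2\big).\label{eq:sum}
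\end{align}
\item Let the gains and headway be as in (a), let $0\le\nu<1/4$, and suppose also that
\begin{align}\label{eq:L}
h_w^2k_p+2h_wk_v>2(1-k_a)+2\epsilon\sqrt{\frac{3-4\nu}{1-4\nu}} .
\end{align}
Then, whenever $\tilde v_0,a_0\in L_\infty$,
\begin{align}\label{eq:peak}
\|\delta_i\|_\infty\le C\,i^{-\nu}\big(\|\tilde v_0\|_\infty+\|a_0\|_\infty\big).
\end{align}
\item Let $k_+\ge1$ or $h_w<h_{\min}(k_a)$. For any $k_v,k_p$, either $\Dd(\cdot;\tau)$ fails to be Hurwitz for some $\tau\in(0,\tau_0]$, or there are a common lag, a constant admissible noise and a sinusoidal leader motion for which $\|\delta_i\|_\infty$ grows exponentially in $i$.
\item Some $k_a,k_v,k_p$ make the platoon pathwise string stable if and only if $h_w>\tau_0(1+1/\rho)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Conditions~\eqref{eq:G} and~\eqref{eq:L} are explicit lower bounds on $k_p$, so they can always be met together. They are sufficient conditions and are not claimed to be necessary. For a fixed $k_a$, the theorem leaves only the headway $h_w=h_{\min}(k_a)$ undecided. This does not affect (d).
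\end{remark}

The proof uses three lemmas. The first extends the frequency inequality from the interval $\mathcal I$ to the complex disc with diameter $\mathcal I$, with a margin.

\begin{lemma}\label{lem:disc}
Let $k_+<1$ and $h_w>h_{\min}(k_a)$, and let~\eqref{eq:G} hold. There is $\eta>0$ such that, for all $\omega\in\mathbb R$ and $\tau\in(0,\tau_0]$,
\begin{align}\label{eq:M}
|\Dd(j\omega;\tau)|\ge|\Nn(j\omega)|+(\epsilon+\eta)\omega^2 .
\end{align}
\end{lemma}

\begin{IEEEproof}
The hypotheses are strict inequalities that depend continuously on $\rho$. They therefore remain true when $\rho$ is decreased slightly, which increases $\epsilon$. So it suffices to prove~\eqref{eq:M} with $\eta=0$. The case $\omega=0$ is trivial.

Let $k\in\{k_-,k_+\}$, $y=\omega^2>0$ and $b=c_k-\Delta_k/2>0$. Then
\[
(\gamma-\tau y)^2\ge2b(\gamma-\tau y)-b^2\ge2b\gamma-2b\tau_0y-b^2 .
\]
Inserting this in~\eqref{eq:Q} and using~\eqref{eq:G}, we obtain
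\begin{align*}
Q_k&\ge\tau_0\Delta_ky+h_w\Delta_kk_p-(k_v-b)^2\\
&\ge\tau_0\Delta_ky+\frac{\epsilon^2k_v^2}{\tau_0\Delta_k}\ \ge\ 2\epsilon k_v|\omega| .
\end{align*}
At $s=j\omega$, the larger of $|\Nn_{k_-}|^2$ and $|\Nn_{k_+}|^2$ equals $|\Nn|^2+2\epsilon y|k_p-k_ay|+\epsilon^2y^2$. Hence
\begin{align*}
|\Dd|^2&\ge|\Nn|^2+2\epsilon y\big(|k_p-k_ay|+k_v|\omega|\big)+\epsilon^2y^2\\
&\ge(|\Nn|+\epsilon y)^2 ,
\end{align*}
because $\Nn(j\omega)=k_p-k_ay+jk_v\omega$.
\end{IEEEproof}

The second lemma moves this estimate off the imaginary axis. The factor $e^{2h_w\lambda}$ in it compensates for the time $h_w$ that a slow disturbance takes to travel from one vehicle to the next.

\begin{lemma}\label{lem:strip}
Assume the hypotheses of Theorem~\ref{thm:path}(b), and put $\mu=\frac12-2\nu$. There are constants $\lambda_0,b_0,\eta_0,K>0$ and measurable functions $A,B$ from the strip $|\mathrm{Re}\,s|\le\lambda_0$ to $[0,1]$ with the following properties, for all $s=\lambda+j\omega$ in the strip and all $\tau\in(0,\tau_0]$.
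\begin{enumerate}[(i)]
\item $|\Dd(s;\tau)|\ge b_0(1+|s|^2)$, and all zeros of $\Dd(\cdot;\tau)$ have real part less than $-\lambda_0$.
\item $B\ge b_0|s|^2/(1+|s|^2)$ and
\begin{align}\label{eq:AB}
A+B+\min\{B/\mu,\eta_0\}\le1 .
\end{align}
\item For all $X,Y\in\mathbb C$,
\[
e^{2h_w\lambda}\left|\frac{\Nn(s)X+\epsilon s^2Y}{\Dd(s;\tau)}\right|^2\le e^{K\lambda^2}\big(A|X|^2+B|Y|^2\big).
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\emph{Low frequencies.} Put
\[
\chi=\frac{h_w^2k_p+2h_wk_v-2(1-k_a)}{k_p},\qquad \sigma=\sqrt{1+1/\mu}.
\]
Condition~\eqref{eq:L} says that $\chi>2\sigma\epsilon/k_p$. Taylor expansion at $s=0$ gives, uniformly in $\tau\in(0,\tau_0]$,
\begin{align*}
G&:=e^{h_ws}\Nn/\Dd=1+\tfrac12\chi s^2+O(|s|^3),\\
F&:=e^{h_ws}\epsilon s^2/\Dd=(\epsilon/k_p)s^2+O(|s|^3).
\end{align*}
Thus $|G|^2=1+2\chi\lambda^2-\chi|s|^2+O(|s|^3)$. Define
\[
B=\frac{\epsilon|s|^2}{\sigma k_p},\qquad A=1-\sigma^2B,
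\]
so that $A+B+B/\mu=1$. For small $s\ne0$,
\[
\frac{|G|^2}{A}+\frac{|F|^2}{B}=1+2\chi\lambda^2-\Big(\chi-\frac{2\sigma\epsilon}{k_p}\Big)|s|^2+O(|s|^3).
\]
Choose $r_0>0$ such that, for $0<|s|\le2r_0$, this quantity is at most $1+2\chi\lambda^2$, while $A\ge1/2$ and $|\Dd|\ge k_p/2$. The Cauchy--Schwarz inequality then gives (iii) with $K=2\chi$. At $s=0$, (iii) is an equality. We use these $A,B$ for $|\omega|\le r_0$, and require $\lambda_0\le r_0$.

\emph{High frequencies.} For $|\omega|>r_0$, put
\[
p(s)=|\Nn(s)/s^2|,\qquad q(s)=\inf_{0<\tau\le\tau_0}|\Dd(s;\tau)/s^2| .
\]
On this region, the functions $k_a+k_v/s+k_p/s^2$ and $\tau s+1+\gamma/s+k_p/s^2$ have derivatives bounded uniformly in $\tau$. Hence $p(s)$ and $q(s)$ differ from $p(j\omega)$ and $q(j\omega)$ by at most $C|\lambda|$. By~\eqref{eq:M}, for small $\lambda_0$,
\[
q(s)\ge p(s)+\epsilon+\eta/2 .
\]
Letting $\tau\to0$ shows that $q(s)\le q_0:=1+\gamma/r_0+k_p/r_0^2$. Therefore $(p+\epsilon)/q\le1-\eta/(2q_0)$. Define
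\[
A=e^{h_w\lambda}p/q,\qquad B=e^{h_w\lambda}\epsilon/q .
\]
After decreasing $\lambda_0$ once more, $A+B\le1-\eta_0$ with $\eta_0=\eta/(4q_0)$. Also $B\ge e^{-h_w\lambda_0}\epsilon/q_0$. The left side of (iii) is at most
\[
(A|X|+B|Y|)^2\le(A+B)(A|X|^2+B|Y|^2),
\]
so (iii) holds here as well.

We have $|\Dd|\ge k_p/2$ in the first region and $|\Dd|\ge\epsilon|s|^2$ in the second. Hence a small $b_0$ gives the lower bounds in (i) and (ii). Since $h_w>\tau_0$, the polynomial $\Dd$ is Hurwitz. It has no zero in the strip, which completes (i).
\end{IEEEproof}

The third lemma controls a recursion in which the noise may move energy between frequencies in an arbitrary way at every step.

\begin{lemma}\label{lem:string}
Let $0<\mu\le1/2$ and $\eta_0>0$, and let the measurable functions $A,B:\mathbb R\to[0,1]$ satisfy~\eqref{eq:AB}. Let $X_0,\dots,X_m$ and $Y_1,\dots,Y_m$ be nonnegative integrable functions such that, for $1\le l\le m$,
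\[
X_l\le AX_{l-1}+BY_l,\qquad \int Y_l\le\int X_{l-1}.
\]
Then, with $C$ depending only on $\mu$ and $\eta_0$,
\[
\int X_m\le C(m+1)^\mu\int\frac{X_0}{1+mB}.
\]
\end{lemma}

\begin{IEEEproof}
Put $t_0=\max\{3,1/\eta_0\}$, $t_l=t_0+l$, $z_0=\mu+t_0$ and
\[
z_{l+1}=z_l\Big(1+\frac{\mu}{t_l-1}\Big),\qquad P_l=\frac{z_l}{\mu+t_lB}.
\]
Then $P_0\ge1$ and $BP_l\le z_l/t_l$. The function $u=B/(\mu+t_{l+1}B)$ satisfies $u\le B/\mu$ and $u\le1/t_l\le\eta_0$. Hence $A+B\le1-u$ by~\eqref{eq:AB}, and $1-u\ge(t_l-1)/t_l$. It follows that
\begin{align*}
AP_l+\frac{z_l}{t_l}&=P_l\Big(A+B+\frac{\mu}{t_l}\Big)\\
&\le P_l(1-u)\Big(1+\frac{\mu}{t_l-1}\Big)=P_{l+1}.
\end{align*}
Consequently, for $0\le l<m$,
\begin{align*}
\int P_lX_{m-l}&\le\int AP_lX_{m-l-1}+\frac{z_l}{t_l}\int Y_{m-l}\\
&\le\int P_{l+1}X_{m-l-1}.
\end{align*}
Chaining these inequalities gives $\int X_m\le\int P_mX_0$. Finally,
\[
z_m\le z_0\exp\Big(\mu\sum_{l=0}^{m-1}\frac1{l+2}\Big)\le z_0(m+1)^\mu
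\]
and $\mu+t_mB\ge\mu(1+mB)$. So $C=z_0/\mu$ works.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:path}]
\emph{Statement (a).} Since $h_w>\tau_0$, the transfer functions in~\eqref{eq:v} and~\eqref{eq:a} are stable and proper. By~\eqref{eq:snr} and induction, all $\tilde v_i$, $a_i$ and $n_i$ belong to $L_2$. Take absolute values in~\eqref{eq:v} at $s=j\omega$ and multiply by $2|\hat v_i|$. As $k_a=\epsilon\rho$, this gives
\[
2|\Dd||\hat v_i|^2\le|\Nn|\big(|\hat v_{i-1}|^2+|\hat v_i|^2\big)+\epsilon\big(\rho^2|\hat n_i|^2+\omega^2|\hat v_i|^2\big).
\]
By Lemma~\ref{lem:disc},
\[
\big(|\Nn|+\epsilon\omega^2+2\eta\omega^2\big)|\hat v_i|^2\le|\Nn||\hat v_{i-1}|^2+\epsilon\rho^2|\hat n_i|^2 .
\]
Integrating, and using Plancherel's theorem with $\rho\|n_i\|_2\le\|a_{i-1}\|_2$, yields~\eqref{eq:energy}. Summing over $i$ gives $\sum_{i\ge1}\|a_i\|_2^2\le E_0/(2\eta)$.

By~\eqref{eq:M}, $|\Dd(j\omega;\tau_i)|$ is at least a fixed positive multiple of $1+\omega^2$. So~\eqref{eq:delta} implies
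\begin{align}\label{eq:dbound}
|\hat\delta_i(s)|\le C\,\frac{|\hat a_{i-1}(s)|+|\hat n_i(s)|}{1+|\omega|}
\end{align}
at $s=j\omega$. Plancherel's theorem bounds $\|\delta_i\|_2$ by $C\|a_{i-1}\|_2$. Fourier inversion and the Cauchy--Schwarz inequality give the same bound for $\|\delta_i\|_\infty$. This proves~\eqref{eq:sum}.

\emph{Statement (b).} Fix $i\ge1$, a time $T>0$ and the functions $w_1,\dots,w_i$. Then $\delta_i(T)$ depends linearly and causally on $\tilde v_0$. Put
\[
m=i-1,\qquad T_*=T-mh_w,\qquad M=\|\tilde v_0\|_\infty+\|a_0\|_\infty .
\]
We split the leader's motion near the time $T_*$, using
\begin{align*}
\psi_-(t)&=\min\{1,(T_*+1-t)_+\},\\
\psi_+(t)&=\min\{1,(t-T_*)_+,(T+2-t)_+\}.
\end{align*}
These functions are $1$-Lipschitz, and their sum is $1$ for $t\le T$. It therefore suffices to bound the two responses to the speed perturbations $f=\psi_\pm\tilde v_0$.

Treat either one, and take $\lambda=\pm\lambda_0/\sqrt i$ with the matching sign. The function $f$ has compact support, with $|f|\le M$ and $|\dot f|\le M$. On its support, the weight $e^{-\lambda(t-T_*)}$ is at most $e^{2\lambda_0}e^{-|\lambda||t-T_*|}$. Hence
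\begin{align}\label{eq:input}
\int e^{-2\lambda(t-T_*)}\big(f^2+\dot f^2\big)\,dt\le CM^2\sqrt i .
\end{align}

For the rest of this step, $a_l$, $n_l$ and $\delta_i$ denote the response to $f$. They still satisfy~\eqref{eq:snr}, since the noise factors are fixed. By Lemma~\ref{lem:strip}(i) and induction, $e^{-\lambda t}a_l$ and $e^{-\lambda t}n_l$ belong to $L_2$. With $s=\lambda+j\omega$, define
\begin{gather*}
\theta_l=e^{2\lambda(T_*+lh_w)-lK\lambda^2},\\
X_l(\omega)=\theta_l|\hat a_l(s)|^2,\qquad Y_l(\omega)=\theta_{l-1}\rho^2|\hat n_l(s)|^2 .
\end{gather*}
Equation~\eqref{eq:a} and Lemma~\ref{lem:strip}(iii) give $X_l\le AX_{l-1}+BY_l$. The pointwise bound~\eqref{eq:snr} is preserved under multiplication by $e^{-\lambda t}$, so Plancherel's theorem gives $\int Y_l\le\int X_{l-1}$. Thus Lemma~\ref{lem:string} applies.

Since $B\le1$, we have $1+mB\ge iB\ge ib_0|s|^2/(1+|s|^2)$. Also $\hat a_0=s\hat f$. Therefore, by~\eqref{eq:input},
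\begin{align*}
\int X_m\,d\omega&\le Ci^{\mu-1}\int e^{2\lambda T_*}(1+|s|^2)|\hat f(s)|^2\,d\omega\\
&\le CM^2i^{\mu-1/2}=CM^2i^{-2\nu}.
\end{align*}
Because $T_*+mh_w=T$ and $mK\lambda^2\le K\lambda_0^2$, this says that
\[
\big\|e^{-\lambda(t-T)}a_{i-1}\big\|_2\le CMi^{-\nu}.
\]
By Lemma~\ref{lem:strip}(i), the bound~\eqref{eq:dbound} also holds on the line $\mathrm{Re}\,s=\lambda$. Inverting the transform on that line, and using the Cauchy--Schwarz inequality and~\eqref{eq:snr}, we obtain
\[
|\delta_i(T)|\le\frac{e^{\lambda T}}{2\pi}\int|\hat\delta_i(s)|\,d\omega\le C\big\|e^{-\lambda(t-T)}a_{i-1}\big\|_2 .
\]
Adding the two responses and taking the supremum over $T$ proves~\eqref{eq:peak}.

\emph{Statement (c).} Suppose that $\Dd(\cdot;\tau)$ is Hurwitz for all $\tau\in(0,\tau_0]$. By Theorem~\ref{thm:avg}(b), there are $k\in\mathcal I$, $\tau\in(0,\tau_0]$ and $\omega>0$ with $g:=|H_k(j\omega;\tau)|>1$. Take $\tau_i=\tau$, $w_i\equiv k/k_a$ and $a_0(t)=\cos\omega t$ for $t\ge0$. Then $\tilde v_0$ is bounded, and
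\[
\hat\delta_i=\frac{(1+h_ws)H_k-1}{s^2}\,H_k^{i-1}\hat a_0 .
\]
The transfer function here is stable, as in~\eqref{eq:delta}. The steady-state amplitude of $\delta_i$ is at least $(g-1)g^{i-1}/\omega^2$, which proves (c).

\emph{Statement (d).} If $h_w>h^*$, choose $k_a$ with $k_+<1$ and $h_{\min}(k_a)<h_w$. Then choose any $k_v$, and take $k_p$ large enough for~\eqref{eq:G} and~\eqref{eq:L}. Statement (b) gives pathwise string stability. If $h_w\le h^*$, every $k_a$ satisfies the hypothesis of (c).
\end{IEEEproof}

\begin{remark}
If the noise is random, the bounds in (a) and (b) hold on every sample path. They therefore bound all moments of the spacing errors, without any independence or stationarity assumption.
\end{remark}

\begin{remark}
The case of several predecessors is raised as future work in~\cite{MPD}. The energy inequality extends to it by the rescaling used in~\cite[Theorem~2]{DKP}. For $i\ge r$, let
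\begin{align*}
u_i=\frac1r\sum_{l=1}^r\big[&k_aw_{i,l}a_{i-l}-k_v(v_i-v_{i-l})\\
&-k_p(x_i-x_{i-l}+ld+lh_wv_i)\big],
\end{align*}
with admissible $w_{i,l}$. Then~\eqref{eq:v} holds with its right side averaged over the $r$ predecessors, and with $h_w$ replaced by $(r+1)h_w/2$ in $\Dd$. Choose the gains as in (a) for this effective headway, which is possible whenever $h_w>2\tau_0(1+1/\rho)/(r+1)$. If $E_{i-1},\dots,E_{i-r}$ are finite, the proof of~\eqref{eq:energy}, applied term by term, gives
\[
E_i+2\eta\|a_i\|_2^2\le\frac1r\sum_{l=1}^rE_{i-l}.
\]
We make no claim of optimality for $r>1$.
\end{remark}

\section{Numerical Example}\label{sec:num}
We take $\tau_0=0.5$~s, as in~\cite{MPD}. All numbers in this section are evaluations of the formulas above, not simulation results. Table~\ref{tab:h} compares the two headway bounds.

\begin{table}[!htb]
\centering
\caption{Headway bounds in seconds for $\tau_0=0.5$ s}
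\label{tab:h}
\begin{tabular}{lcccc}
\hline
$\rho$ & 2 & 5 & 10 & 100\\
\hline
$h^*_{w,lb}$ of~\cite{MPD} & 0.971 & 0.873 & 0.787 & 0.599\\
Exact infimum $h^*$ & 0.750 & 0.600 & 0.550 & 0.505\\
\hline
\end{tabular}
\end{table}

Let $\rho=5$ and $k_a=0.5$, so that $\mathcal I=[0.4,0.6]$. Theorem~\ref{thm:old} requires $h_w>0.9375$~s. By Theorem~\ref{thm:avg}(b), the averaged platoon is robustly string stable at $h_w=5/7\approx0.714$~s with $k_v=0.84$ and $k_p=0.35$. No smaller headway works for this $k_a$.

For a pathwise guarantee with the same $k_a$, take $h_w=0.8$~s and $k_v=0.65$. Then $\Delta_{k_-}=0.09$ and $\Delta_{k_+}=0.14$, and the two terms in~\eqref{eq:G} are approximately $1.60$ and $0.60$. Choose $k_p=2$. With $\nu=1/5$, condition~\eqref{eq:L} reads $2.32>1+0.2\sqrt{11}\approx1.66$. So the peak errors are $O(i^{-1/5})$ for every admissible noise.

A shorter headway is reached with $k_a=0.7$, $k_v=0.4$, $k_p=4.5$ and $h_w=0.7$~s. The terms in~\eqref{eq:G} are approximately $4.32$ and $2.48$, and~\eqref{eq:L} with $\nu=1/5$ reads $2.765>0.6+0.28\sqrt{11}\approx1.53$. Both pathwise designs use a headway below $0.873$~s, the smallest that~\cite{MPD} certifies for the averaged platoon.

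\section{Conclusion}\label{sec:concl}
For vehicles with a first-order lag of at most $\tau_0$ and the three-gain law~\eqref{eq:law}, the employable time headways under an SNR of $\rho$ are exactly those above $\tau_0(1+1/\rho)$. The threshold is the same for the averaged platoon and for peak errors under worst-case noise and unequal lags.

The optimality concerns this control law only. For instance, feeding back a vehicle's own acceleration changes the effective lag~\cite[Remark~3]{DKP}. Our position gains also grow without bound as the headway approaches the threshold, so delays and actuator limits, which are not modeled here, will matter close to it. When the gains are limited, Theorem~\ref{thm:avg}(a) gives the exact headway for the averaged platoon. Finding the exact threshold when noise and delay act together remains open.

\end{document}
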